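# Minimax estimation for i.i.d. Gaussian continuous time moving averages observed on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent copies of $X(t)=\int_0^ta(t-s)\,dW(s)$, without noise, at $n$ equidistant points of $[0,1]$. We assume only that $X$ is Hölder continuous of order $H\in(0,1)$ in quadratic mean. For all $N$ and $n$, the minimax quadratic risk for the kernel $a$, up to its sign, has the exact order
$$\frac1N+\Big(N\log^2\big(1+n/\sqrt N\big)\Big)^{-H}.$$
Refining the grid beyond $\sqrt N$ points thus brings only a logarithmic gain, and the parametric rate requires exponentially many points per path. The estimator needs only a lower bound on $H$. We also prove that the rate of Comte and Genon-Catalot for $a^2$ in a Sobolev ball is minimax for sampled paths, however fine the grid.

**Keywords.** Continuous time moving average. Discrete observations. Functional data. Minimax rates. Phase retrieval.

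**MSC 2020.** 62G05, 62M09, 62C20.

## 1. Introduction

Functional data are modelled as curves, but each curve is stored at finitely many points. How many points are needed before the record is as useful as the whole curve? For the mean and the covariance, the answer is a power of the number $N$ of curves (Cai and Yuan (2011), Berger and Holzmann (2024)). We show that for the kernel of a moving average the answer is exponential.

Let $X_1,\dots,X_N$ be independent copies of
$$X(t)=\int_0^ta(t-s)\,dW(s),\qquad 0\le t\le1,\tag{1}$$
where $W$ is a Brownian motion and $a\in\mathbb L^2([0,1])$ is unknown. The data are the values $X_i(t_j)$, with $t_j=j/n$, $1\le j\le n$.

Comte and Genon-Catalot (2021) introduced this estimation problem for continuously observed paths. For $g=a^2$ of Sobolev regularity $\beta$, their projection estimators have rate $N^{-\beta/(\beta+1)}$, and faster rates when $a$ is continuously differentiable. They leave open the effect of discretization and the question of optimality. We know of no earlier lower bound in this model.

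We answer the two questions together. Over the kernels for which $\mathbb E(X(t)-X(s))^2\le|t-s|^{2H}$, the minimax risk for $\pm a$ has the exact order
$$r_{N,n}=\frac1N+D_{N,n}^{-2H},\qquad D_{N,n}=\sqrt N\,\log\Big(1+\frac n{\sqrt N}\Big).\tag{2}$$
With $\sqrt N$ points per path this is $N^{-H}$. The same bound holds for $g$ when $a$ is bounded. On this class, the general risk bound of Comte and Genon-Catalot gives at best $N^{-H/(H+1)}$, from complete paths.

Other work on nonparametric kernel estimation uses one long stationary path and an assumption that fixes the phase of the Fourier transform of $a$. Brockwell, Ferrazzano and Klüppelberg (2013) assume minimum phase. Kampf, Shevchenko and Spodarev (2017), for stable noise, assume a positive definite kernel. Model (1) needs no such assumption, because its covariance satisfies $(\partial_s+\partial_t)K(s,t)=a(s)a(t)$.

The phase is nevertheless what governs (2). Informally, the relative phase of two frequency bands at distance $\omega$ is seen through a correlation of order $1/\omega$. Weighting the paths by $e^{-bt}$ raises this correlation to $b/\omega$, but magnifies errors by $e^b$. Sampling creates such errors, since oscillations of $a$ at scale $1/n$ act on the grid as independent noise. Hence $b$ can only be logarithmic, and frequencies above $b\sqrt N$ are lost.

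Several ingredients come from elsewhere. The covariance identity is a displacement rank identity in the sense of Kailath, Kung and Morf (1979). Separated components are a known cause of instability in phase retrieval (Alaifari *et al.* (2019)), where relative phases are also propagated along graphs (Alexeev *et al.* (2014)). Exponential weighting is classical in homomorphic deconvolution (Oppenheim and Schafer (1975)).

Section 2 defines two estimators and bounds their risks. Section 3 gives the minimax rates, and Section 4 contains concluding remarks. The proofs are in Section 5. Section 6 states the classical results that they use.

## 2. Estimators and risk bounds

### 2.1. Assumptions and notation

Kernels are extended by zero to $(-\infty,0)$. For $0<H<1$, set
$$|a|_H^2=\sup_{h>0}h^{-2H}\int_0^1(a(t)-a(t-h))^2dt,\qquad \mathcal A_H=\{a:|a|_H\le1\}.$$
Then $a\in\mathcal A_H$ if and only if $\mathbb E(X(t)-X(s))^2\le|t-s|^{2H}$ on $[0,1]^2$. This implies $\|a\|\le1$. Other radii and horizons follow by scaling. The loss is the square of
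$$d(\hat a,a)=\min(\|\hat a-a\|,\|\hat a+a\|).$$

**Example 1.** The fractional kernels $t^{H-1/2}\tilde a(t)$ of Comte and Renault (1996), with $\tilde a\in C^1$, belong to a multiple of $\mathcal A_H$. Kernels of bounded variation belong to a multiple of $\mathcal A_{1/2}$.

We write $\|\cdot\|$ for Hilbert norms, including the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The operator $x\otimes x'$ is $\langle\cdot,x'\rangle x$. The constants $c,C$ may depend on $H$ and on the integer $J$ of Section 2.3, but not on $N$, $n$, $a$ or other tuning parameters.

It is convenient to reverse time. Let $\mathbb H$ be the space of complex square integrable functions on $\mathbb R^+$ that vanish on $[1,\infty)$, and let $(S_ux)(s)=x(s+u)$. Put $\alpha(s)=a(1-s)$ and $Y_i(s)=X_i(1-s)$, both zero for $s\ge1$. For $a\in\mathcal A_H$ we have $\|S_h\alpha-\alpha\|\le h^H$. With $[s]=\lfloor ns\rfloor/n$, the following quantities are observed:
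$$Y_{i,r}(s)=Y_i([s+r/n]),\qquad \widehat K=\frac1N\sum_{i=1}^N\int_0^1Y_{i,r}\otimes Y_{i,r}\,dr .$$

For families of vectors $F=(F_v)_{v\in[0,1]}$, we write $\|F\|^2=\int_0^1\|F_v\|^2dv$ and $F\otimes F'=\int_0^1F_v\otimes F'_v\,dv$. Thus $\|F\otimes F'\|\le\|F\|\|F'\|$. Operators act separately for each $v$, and a vector is identified with a constant family. Define the family $A$ by
$$A_v(s)=\alpha([s]+v/n).$$

**Lemma 1.** *For all $s,t\ge0$,*
$$\mathbb E\widehat K(s,t)=\int_0^\infty\!\!\int_0^1A_v(s+u)A_v(t+u)\,dv\,du.\tag{3}$$
*If $a\in\mathcal A_H$, then $\|A-\alpha\|^2\le2n^{-2H}$.*

So sampling preserves the moving average structure exactly, with a vector-valued kernel close to $\alpha$.

### 2.2. A one-step estimator

A *probe* is a bounded operator $L$ from $\mathbb H$ to a Hilbert space such that $\frac d{du}LS_ux=\dot LS_ux$ for all $x\in\mathbb H$, with $\dot L$ bounded. A probe followed by a bounded operator is a probe. For two probes, set
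$$\widehat G(L,L')=-\dot L\widehat KL'^*-L\widehat K\dot L'^*.\tag{4}$$
For any bounded $L$, let $\sigma(L)^2=\int_0^\infty\|LS_uA\|^2du$.

**Lemma 2.** *We have $\mathbb E\widehat G(L,L')=LA\otimes L'A$. For all real $\omega,\omega'$,*
$$\begin{aligned}\big(\mathbb E\|\widehat G(L,L')-LA\otimes L'A\|^2\big)^{1/2}\le\sqrt{3/N}\,\big\{&\sigma(\dot L-i\omega L)\sigma(L')+\sigma(L)\sigma(\dot L'-i\omega'L')\\&+|\omega-\omega'|\sigma(L)\sigma(L')\big\}.\end{aligned}\tag{5}$$

Given a Hilbert–Schmidt operator $\widehat\Gamma$ on $\mathbb H$, let $\hat\alpha$ be a real function minimizing $\|\widehat\Gamma-\hat\alpha\otimes\hat\alpha\|$. It is obtained from the leading eigenfunction of the symmetrized real part of $\widehat\Gamma$. We call $\hat a(t)=\hat\alpha(1-t)$ the estimator *extracted from* $\widehat\Gamma$.

**Lemma 3.** *With $d=d(\hat a,a)$, we have $d\max(d,\|a\|)\le\sqrt8\,\|\widehat\Gamma-\alpha\otimes\alpha\|$. If $\mathbb E\|\widehat\Gamma-\alpha\otimes\alpha\|^2\le r(\|a\|^2+r)$ for some $r>0$, then $\mathbb Ed^2\le16r$.*

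**Proposition 1.** *Let $h=\max(1/n,N^{-1/2})$ and $R=h^{-1}\int_0^hS_u\,du$. Let $\tilde a$ be extracted from $\widehat G(R,R)$. For $a\in\mathcal A_H$,*
$$\mathbb Ed^2(\tilde a,a)\le C(n^{-2H}+N^{-H}).$$
*Suppose that $W$ is replaced by a centered Lévy process with variance $1$ and fourth cumulant $\kappa_4<\infty$ at time $1$. For bounded $a\ne0$, the same bound holds with the extra factor $(1+\kappa_4\|a\|_\infty^2)/\|a\|^2$.*

This estimator needs one eigenvector computation and no knowledge of $H$. Its bound stops improving at $n=\sqrt N$.

### 2.3. A multistep estimator

Fix integers $J>1/H$ and $M\ge0$ with $2^M\le2n$, and a real number $B\ge1$. We split $\alpha$ into frequency cells and estimate the tensor product of each pair of cells through a chain of probes.

**Cells.** For $0\le m\le M$, set
$$R_m=2^m\int_0^{2^{-m}}S_u\,du,\qquad R_{-1}=0,\qquad Q_m=R_m-R_{m-1},\qquad B_m=\min(B,2^m).$$
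The bandwidths are $w_{m,j}=2^mB_m^{j/J-1}$ for $0\le j\le J$, together with $w_{m,-1}=1$ and $w_{m,J+1}=2^m$. Let $\chi(u)=\sqrt2\sin(\pi u)$. For $0\le j\le J$ and $k\in\mathbb Z$, the cell $\lambda=(m,j,k)$ has filter and frequency
$$T_\lambda=\Big(\int_0^1\chi(u)e^{-2\pi iku}S_{u/w_{m,j}}\,du\Big)Q_m,\qquad\omega_\lambda=2\pi k\,w_{m,j}.$$
We add one cell $\lambda=(m,J+1,0)$ for each $m$, with $T_\lambda=Q_m$ and $\omega_\lambda=0$. For every cell, put
$$E_\lambda=\mathbf 1_{[0,1/w_{m,j-1}]}T_\lambda,\qquad b_\lambda=\min(w_{m,j-1},B)\in[1,B_m],$$
$$V_\lambda=\|T_\lambda A\|^2,\qquad U_\lambda=\|(\dot T_\lambda-i\omega_\lambda T_\lambda)A\|^2,\qquad\delta_\lambda=\|T_\lambda(A-\alpha)\|.$$
The cells with $j\ge1$ serve to recover $a(t)$ for $t$ close to $1$. If $V_\lambda>0$, then $U_\lambda>0$ because $T_\lambda A$ vanishes at $1$, and we set $\Omega_\lambda=(U_\lambda/V_\lambda)^{1/2}$.

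**Lemma 4.** *Let $a\in\mathcal A_H$ and $P=3R_M^2-2R_M^3$.*

*(i) $\sum_\lambda\|T_\lambda x\|^2\le C\|x\|^2$ for $x\in\mathbb H$.*

*(ii) There is an operator $\Sigma:\bigoplus_\lambda\mathbb H\to\mathbb H$, not depending on $a$, with $\|\Sigma\|_{\rm op}\le C$ and $\Sigma(E_\lambda x)_\lambda=Px$ for all $x$. Moreover $\|PA-\alpha\|\le C2^{-MH}$.*

*(iii) For each $m$, summing over the cells with first index $m$,*
$$\sum_\lambda\Big(4^{m/J}V_\lambda+\frac{U_\lambda}{b_\lambda^2}+\frac{\omega_\lambda^2V_\lambda}{B_m^2}\Big)\le C\,4^{-mH}\Big(4^{m/J}+\frac{4^m}{B^2}\Big).\tag{6}$$

**Weighted probes.** For $b\ge1$ and $\Omega>0$, let $\Xi=8\Omega+b\log(4b+12)$. Define a probe with values in $\mathbb L^2([-\Xi,\Xi],d\xi/2\pi)$ by
$$(L_{\lambda,b,\Omega}\,x)(\xi)=\int_0^1e^{(b-i\omega_\lambda-i\xi)s}(T_\lambda x)(s)\,ds.\tag{7}$$
The next lemma is the key to the upper bound. Whatever the kernel, the frequency cutoff retains enough signal, and the weight divides the relative variance by $b$.

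**Lemma 5.** *Let $V_\lambda>0$, $\Omega\ge\Omega_\lambda/2$ and $L=L_{\lambda,b,\Omega}$. Then*
$$\|LA\|\ge\frac{\sqrt{V_\lambda}}8,\qquad\sigma(L)\le\frac{C\|LA\|}{\sqrt b},\qquad\sigma(\dot L-i\omega_\lambda L)\le\frac{C\,\Xi\|LA\|}{\sqrt b},\qquad\|LA-L\alpha\|\le e^b\delta_\lambda .$$

**Chains.** Set $\widehat V_\lambda=N^{-1}\sum_i\int_0^1|(T_\lambda Y_{i,r})(0)|^2dr$. Define $\widehat U_\lambda$ in the same way with $\dot T_\lambda-i\omega_\lambda T_\lambda$ in place of $T_\lambda$. Let $\widehat\Omega_\lambda$ be the least element of $2^{\mathbb Z}$ that is at least $(\widehat U_\lambda/\widehat V_\lambda)^{1/2}$.

Take two cells $\lambda,\lambda'$ with first indices $m,m'$, and let $b^*=\max(B_m,B_{m'})$. Form a list that starts with $E_\lambda$ and continues with the probes $L_{\lambda,b,\widehat\Omega_\lambda}$ for $b=\min(2^lb_\lambda,b^*)$, $l=0,1,\dots$, until $b^*$ is reached. Append the corresponding list for $\lambda'$ in reverse order. This gives probes $L_0=E_\lambda,L_1,\dots,L_p,L_{p+1}=E_{\lambda'}$, with $p\le C\log(2b^*)$.

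Let $\widehat Z_{\lambda\lambda'}$ be the projection of
$$\frac{\widehat G(L_0,L_1)\,\widehat G(L_1,L_2)\cdots\widehat G(L_p,L_{p+1})}{\|\widehat G(L_1,L_1)\|\cdots\|\widehat G(L_p,L_p)\|}\tag{8}$$
on the centered Hilbert–Schmidt ball of radius $2(\widehat V_\lambda\widehat V_{\lambda'})^{1/2}$. Set $\widehat Z_{\lambda\lambda'}=0$ if (8) is undefined. Finally, let $\hat a_{M,B}$ be extracted from $\Sigma\widehat Z\Sigma^*$, where $\widehat Z=(\widehat Z_{\lambda\lambda'})$.

**Proposition 2.** *For $a\in\mathcal A_H$,*
$$\mathbb Ed^2(\hat a_{M,B},a)\le C\Big(4^{-MH}+e^{3B}n^{-2H}+\frac{4^{M(1-H)}}{NB^2}+\frac1N\Big).\tag{9}$$

The first two terms are squared biases, due to truncation and to sampling. Increasing $B$ reduces the variance polynomially and increases the sampling bias exponentially. The next section shows that no estimator achieves a better compromise.

## 3. Rates of convergence

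### 3.1. The exact rate for the kernel

Infima are taken over all estimators based on $(X_i(t_j))_{i\le N,\,j\le n}$.

**Theorem 1.** *Let $0<H<1$. There are constants $c,C>0$, depending only on $H$, such that for all $N,n\ge1$,*
$$c\,r_{N,n}\le\inf_{\hat a}\sup_{a\in\mathcal A_H}\mathbb Ed^2(\hat a,a)\le C\,r_{N,n},$$
*with $r_{N,n}$ given by (2). For any fixed integer $J>1/H$, this rate is attained by $\hat a_{M,B}$ with*
$$B=\max\Big(1,\frac1{3J}\log\frac n{\sqrt N}\Big),\qquad M=\min\{m\ge0:2^m\ge D_{N,n}\}.$$

These choices do not involve $H$, so one estimator is rate optimal for all $H\in(1/J,1)$. There are three regimes.

| Points per path | Minimax risk |
|---|---|
| $n\le\sqrt N$ | $n^{-2H}$ |
| $n\ge\sqrt N$ and $\log n\lesssim N^{(1-H)/(2H)}$ | $N^{-H}\log^{-2H}(1+n/\sqrt N)$ |
| $\log n\gtrsim N^{(1-H)/(2H)}$ | $1/N$ |

For Brownian regularity, $H=1/2$, the parametric rate needs $e^{c\sqrt N}$ points per path. When $n$ is polynomial in $N$, the one-step estimator is optimal up to a factor $(\log N)^{2H}$.

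### 3.2. The squared kernel and short lags

The kernels that give the exact logarithm in Theorem 1 are concentrated near $t=1$. The barrier at $N^{-H}$, however, is not a boundary effect. It also does not disappear if we estimate only $g=a^2$.

**Theorem 2.** *Let $0<t_0\le1$, and consider the kernels $a\in\mathcal A_H$ with $\|a\|_\infty\le1$. Let $\mathcal R$ be the minimax squared $\mathbb L^2([0,t_0])$-risk on this class, either for $g$ or for $a$ up to sign. With constants depending only on $H$ and $t_0$,*
$$c\Big(\frac1N+n^{-2H}+\frac{N^{-H}}{\log^{15}(2n)}\Big)\le\mathcal R\le C\,r_{N,n}.$$
*In particular, if $n=\lceil N^\gamma\rceil$ with $\gamma>0$, then $\mathcal R=N^{-H\min(1,2\gamma)+o(1)}$.*

### 3.3. Rates on periodic Sobolev balls

Comte and Genon-Catalot place their regularity condition on $g$. For an integer $\beta\ge1$ and $\Lambda>0$, let $\mathcal G(\beta,\Lambda)$ be the set of kernels with $\|a\|_\infty\le1$ such that $g=a^2$ belongs to the periodic Sobolev space of order $\beta$ and $\|g^{(\beta)}\|\le\Lambda$. Such a kernel may change sign arbitrarily often.

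**Theorem 3.** *There is $c=c(\beta,\Lambda)>0$ such that for all $N$ and all $n$,*
$$\inf_{\hat g}\sup_{a\in\mathcal G(\beta,\Lambda)}\mathbb E\|\hat g-g\|^2\ge c\,N^{-\beta/(\beta+1)}.$$
*For $n\ge\sqrt N$, this rate is attained by the second projection estimator of Comte and Genon-Catalot in the trigonometric basis, computed from the linear interpolation of the values $X_i^2(t_j)$.*

## 4. Concluding remarks

Theorem 1 gives the cost of sampling in model (1) up to constants. In the worst case, more than $\sqrt N$ points per path are of little practical use. Theorems 2 and 3 show that it matters where regularity is assumed. If only $a^2$ is regular, the empirical variances already give the optimal rate. If $a$ itself is regular, the full covariance matrix gives the faster rate (2).

These are worst case statements, and smaller classes, such as smooth kernels with $a(0)\ne0$, allow faster rates. We have not determined the exact power of the logarithm in Theorem 2, nor the effect of measurement errors. The multistep estimator is designed to establish the rate, and we have not studied it numerically.

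## 5. Proofs

### 5.1. Proofs of Sections 2.1 and 2.2

**Proof of Lemma 1.** Since $Y(s)=\int_0^\infty\alpha(s+u)\,dW(u)$,
$$\mathbb EY([s])Y([t])=\frac1n\sum_{j\ge0}\int_0^1A_v(s+j/n)A_v(t+j/n)\,dv.$$
Replace $(s,t)$ by $(s+r/n,t+r/n)$ and integrate in $r$ to get (3). With $I_j=[j/n,(j+1)/n]$,
$$\|A-\alpha\|^2=n\sum_j\iint_{I_j^2}(\alpha(s)-\alpha(t))^2ds\,dt\le2n\int_0^{1/n}\|S_h\alpha-\alpha\|^2dh\le2n^{-2H}.\qquad\square$$

**Proof of Lemma 2.** By (3), $\mathbb E\widehat K=\int_0^\infty S_uA\otimes S_uA\,du$. Hence
$$\mathbb E\widehat G(L,L')=-\int_0^\infty\frac d{du}(LS_uA\otimes L'S_uA)\,du=LA\otimes L'A.$$
For any bounded $L$, the family $\mathcal Y=(LY_{1,r})_r$ is a centered Gaussian vector with $\mathbb E\|\mathcal Y\|^2=\sigma(L)^2$. Therefore $\mathbb E\|\mathcal Y\|^4\le3\sigma(L)^4$. With $\mathcal Y'$ defined from $L'$,
$$\mathbb E\|L(\widehat K-\mathbb E\widehat K)L'^*\|^2\le\frac1N\mathbb E\big(\|\mathcal Y\|^2\|\mathcal Y'\|^2\big)\le\frac3N\sigma(L)^2\sigma(L')^2.\tag{10}$$
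Apply this to the three terms of
$$-\widehat G(L,L')=(\dot L-i\omega L)\widehat KL'^*+L\widehat K(\dot L'-i\omega'L')^*+i(\omega-\omega')L\widehat KL'^*.\qquad\square$$

**Proof of Lemma 3.** Put $x=\hat\alpha-\alpha$ and $x'=\hat\alpha+\alpha$. Then $\hat\alpha\otimes\hat\alpha-\alpha\otimes\alpha=\frac12(x\otimes x'+x'\otimes x)$ has norm at least $\|x\|\|x'\|/\sqrt2$. By minimality, its norm is at most $2\|\widehat\Gamma-\alpha\otimes\alpha\|$. The smaller of $\|x\|,\|x'\|$ is $d$, and the larger is at least $\max(d,\|a\|)$. This proves the first claim. It gives $\mathbb Ed^2\le16r$ if $\|a\|^2\ge r$, and $\mathbb Ed^4\le16r^2$ otherwise. $\square$

We shall also use that, for any family $F$,
$$\|F\otimes F-\alpha\otimes\alpha\|\le\|F-\alpha\|\,(2\|a\|+\|F-\alpha\|).\tag{11}$$

**Proof of Proposition 1.** We have $\dot R=(S_h-I)/h$. As $h\ge1/n$, Lemma 1 gives
$$\sigma(R)\le\|A\|\le\|a\|+2h^H,\qquad\sigma(\dot R)\le\|\dot RA\|\le4h^{H-1},\qquad\|RA-\alpha\|\le3h^H.$$
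Since $Nh^2\ge1$, (5) and (11) yield
$$\mathbb E\|\widehat G(R,R)-\alpha\otimes\alpha\|^2\le Ch^{2H}(\|a\|^2+h^{2H}).$$
Lemma 3 gives the first claim.

For Lévy noise, only (10) changes. The families $\mathcal Y,\mathcal Y'$ associated with $R,\dot R$ are stochastic integrals of deterministic functions $k_1,k_2$. These satisfy $\|k_1(u)\|\le\|a\|_\infty$ and $\int\|k_2\|^2=\sigma(\dot R)^2$. The moment $\mathbb E(\|\mathcal Y\|^2\|\mathcal Y'\|^2)$ exceeds its Gaussian value by $\kappa_4\int\|k_1\|^2\|k_2\|^2$. This adds at most $C\kappa_4\|a\|_\infty^2h^{2H}$ to the last display. Conclude with the first inequality of Lemma 3. $\square$

### 5.2. Proofs of Section 2.3

**Proof of Lemma 4.** The operator $R_m$ is the restriction to $\mathbb R^+$ of a Fourier multiplier $r_m$ with
$$|r_m(\xi)|\le\min(1,2^{m+1}/|\xi|),\qquad|1-r_m(\xi)|\le2^{-m}|\xi|.$$
Restriction respects products, because these filters use only values to the right. Put $r_{-1}=0$. If a polynomial $q(\cdot,\cdot)$ vanishes at $(0,0)$ and $(1,1)$, then $|q(r_m,r_{m-1})|\le C\min(2^{-m}|\xi|,2^m/|\xi|)$ for $m\ge1$. Hence $\sum_{m\ge0}|q(r_m,r_{m-1})|^2\le C$ uniformly in $\xi$.

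Apply this to $q(s,t)=s-t$, and to the divided difference $q_1(s,t)$ of the polynomial $3s^2-2s^3$, whose derivative vanishes at $0$ and $1$. We have $P=\sum_{m\le M}q_1(R_m,R_{m-1})Q_m$. Extend $x$ and each $Q_mx$ by zero to the negative half-line. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\sum_m\|Q_mx\|^2\le C\|x\|^2,\qquad\|Px\|^2\le C\sum_m\|Q_mx\|^2.\tag{12}$$

Fix $m$ and $j\le J$, and write $w=w_{m,j}$. By Parseval's identity,
$$\sum_k|(T_{(m,j,k)}x)(s)|^2=\int_0^1\chi^2(u)\,|(Q_mx)(s+u/w)|^2du.\tag{13}$$
Integrating in $s$ gives $\sum_k\|T_{(m,j,k)}x\|^2\le\|Q_mx\|^2$, and (i) follows from (12).

Integrating (13) only over $[0,1/w_{m,j-1}]$ gives
$$\sum_k\|E_{(m,j,k)}x\|^2\ge\int_{1/w_{m,j}}^{1/w_{m,j-1}}|Q_mx|^2.$$
These intervals cover $[2^{-m},1]$, and the added cell covers $[0,2^{-m}]$. So (12) gives $\|Px\|^2\le C\sum_\lambda\|E_\lambda x\|^2$. This defines $\Sigma$ on the closure of $\{(E_\lambda x)_\lambda:x\in\mathbb H\}$, and we set it to zero on the orthogonal complement. Since $I-P=(I+2R_M)(I-R_M)^2$ and $\|R_M\alpha-\alpha\|\le2^{-MH}$, Lemma 1 and $2^M\le2n$ complete (ii).

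For (iii), recall that $\dot R_m=2^m(S_{2^{-m}}-I)$. By Lemma 1,
$$\|Q_mA\|+2^{-m}\|\dot Q_mA\|\le C2^{-mH},\qquad m\le M.$$
For $j\le J$, integration by parts shows that $\dot T_\lambda-i\omega_\lambda T_\lambda$ is obtained from $T_\lambda$ by replacing $\chi$ with $-w\chi'$. Also, $\dot T_\lambda$ is obtained by replacing $Q_m$ with $\dot Q_m$, and $\omega_\lambda^2V_\lambda\le2\|\dot T_\lambda A\|^2+2U_\lambda$. Parseval's identity therefore gives
$$\sum_kV_\lambda\le C4^{-mH},\qquad\sum_kU_\lambda\le Cw_{m,j}^24^{-mH},\qquad\sum_k\omega_\lambda^2V_\lambda\le C4^m4^{-mH}.$$
The same bounds hold for the added cell. Finally, $w_{m,j}/b_\lambda$ and $2^m/B_m$ are both at most $2^{m/J}+2^m/B$. This proves (6). $\square$

**Proof of Lemma 5.** The last inequality follows from Plancherel's identity. For the others, write $V=V_\lambda$ and $f(s)=e^{-i\omega_\lambda s}(T_\lambda A)(s)$. We regard $f$ as a function with values in $\mathbb L^2(dv)$, whose norm is denoted by $|\cdot|$. Then $\|f\|^2=V$, $\|f'\|^2=\Omega_\lambda^2V$ and $f(1)=0$. Let $\hat f(\zeta)=\int_0^1e^{-i\zeta s}f(s)\,ds$, so that $(LA)(\xi)=\hat f(\xi+ib)$.

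We have $|f(0)|^2\le2\Omega_\lambda V$ and $i\xi\hat f(\xi)=f(0)+\widehat{f'}(\xi)$. Since $8\Omega\ge4\Omega_\lambda$,
$$\int_{|\xi|>8\Omega}|\hat f(\xi)|^2\frac{d\xi}{2\pi}\le\Big(\frac1\pi+\frac18\Big)V\le\frac V2.$$
Consider the entire function
$$\varphi(\zeta)=\exp\{-\cosh(\zeta/b)/\cosh(8\Omega/b)\}.$$
It is positive on $\mathbb R$ and at least $1/e$ on $[-8\Omega,8\Omega]$. Because $\cos1>1/2$, we have for $0\le y\le b$
$$|\varphi(\xi+iy)|\le\exp\big(-\tfrac14e^{(|\xi|-8\Omega)/b}\big).$$
This is at most $1$ everywhere, and at most $e^{-b-3}$ for $|\xi|\ge\Xi$.

The function $\zeta\mapsto\langle\hat f(\zeta),\hat f(\bar\zeta)\rangle$ is entire and bounded on horizontal strips. Shifting the contour gives
$$\frac V{2e}\le\int\varphi(\xi)|\hat f(\xi)|^2\frac{d\xi}{2\pi}=\int\varphi(\xi+ib)\langle\hat f(\xi+ib),\hat f(\xi-ib)\rangle\frac{d\xi}{2\pi}.$$
By Plancherel's identity, $\hat f(\cdot-ib)$ has norm at most $\sqrt V$ and $\hat f(\cdot+ib)$ has norm at most $e^b\sqrt V$. Splitting the last integral at $|\xi|=\Xi$ bounds it by $(\|LA\|+e^{-3}\sqrt V)\sqrt V$. As $1/(2e)-e^{-3}>1/8$, the first inequality follows.

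Next, with $z=b-i\xi$, we have $(LS_uA)(\xi)=e^{i\omega_\lambda u}F(u,\xi)$, where
$$F(u,\xi)=e^{-zu}(LA)(\xi)-\int_0^ue^{-z(u-s)}f(s)\,ds.$$
In $\mathbb L^2(du\,d\xi/2\pi)$, the first term has squared norm $\|LA\|^2/(2b)$. By Plancherel's identity in $\xi$, the second has squared norm at most
$$\int_0^\infty\!\int_0^ue^{-2b(u-s)}|f(s)|^2ds\,du=\frac V{2b}.$$
Hence $\sigma(L)\le9\|LA\|/\sqrt{2b}$. Finally, $(\dot L-i\omega_\lambda L)S_uA=e^{i\omega_\lambda u}\partial_uF$ and $\partial_uF=-zF-f(u)$. Since $\Xi\ge b$,
$$\sigma(\dot L-i\omega_\lambda L)\le2\Xi\,\sigma(L)+\sqrt{\Xi V}\le C\,\Xi\|LA\|/\sqrt b.\qquad\square$$

**Proof of Proposition 2.** By (3), $\widehat V_\lambda$ and $\widehat U_\lambda$ are unbiased for $V_\lambda$ and $U_\lambda$. As in (10), their variances are at most $3V_\lambda^2/N$ and $3U_\lambda^2/N$.

Let $Z_{\lambda\lambda'}=E_\lambda A\otimes E_{\lambda'}A$. If $V_\lambda V_{\lambda'}=0$, then $\widehat Z_{\lambda\lambda'}=Z_{\lambda\lambda'}=0$ almost surely. We therefore fix a pair with $V_\lambda V_{\lambda'}>0$.

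*Step 1: errors of the links.* Consider the chain built with deterministic values
$$\Omega\in2^{\mathbb Z}\cap[\Omega_\lambda/2,4\Omega_\lambda],\qquad\Omega'\in2^{\mathbb Z}\cap[\Omega_{\lambda'}/2,4\Omega_{\lambda'}]$$
in place of $\widehat\Omega_\lambda,\widehat\Omega_{\lambda'}$. There are at most $16$ such chains, all of the same length. Put $\nu_0=\sqrt{V_\lambda}$, $\nu_{p+1}=\sqrt{V_{\lambda'}}$ and $\nu_l=\|L_lA\|$ for $1\le l\le p$. Define
$$\varepsilon(\Omega,\Omega')=\sum_{(l,l')}\frac{\|\widehat G(L_l,L_{l'})-L_lA\otimes L_{l'}A\|}{\nu_l\nu_{l'}},$$
where the sum is over the $2p+1$ pairs that occur in (8).

By Lemma 5, a weighted probe $L_l$ of the cell $\lambda$ with parameter $b$ satisfies
$$\sigma(L_l)\le\frac{C\nu_l}{\sqrt b},\qquad\sigma(\dot L_l-i\omega_\lambda L_l)\le\frac{C\nu_l}{\sqrt b}\big(\Omega_\lambda+b\log(2b)\big).$$
The probe $L_0$ satisfies these bounds with $b=b_\lambda$. Indeed, Fubini's theorem gives $\sigma(E_\lambda)^2\le V_\lambda/b_\lambda$ and $\sigma(\dot E_\lambda-i\omega_\lambda E_\lambda)^2\le U_\lambda/b_\lambda$. The same holds for $\lambda'$.

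Neighbouring values of $b$ differ by a factor at most $2$. The frequency changes only at the middle link, where $b=b^*$ on both sides. Summing (5) along the chain gives
$$\big(\mathbb E\varepsilon(\Omega,\Omega')^2\big)^{1/2}\le\frac C{\sqrt N}\Big(\frac{\Omega_\lambda}{b_\lambda}+\frac{\Omega_{\lambda'}}{b_{\lambda'}}+\log^2(2b^*)+\frac{|\omega_\lambda|+|\omega_{\lambda'}|}{b^*}\Big).$$
Lemma 5 also gives, for $0\le l\le p+1$,
$$\|L_lA-L_l\alpha\|\le\gamma\nu_l,\qquad\gamma=8e^B\big(\delta_\lambda V_\lambda^{-1/2}+\delta_{\lambda'}V_{\lambda'}^{-1/2}\big).$$

Let $\varepsilon$ be the sum of $p\gamma$, of all the $\varepsilon(\Omega,\Omega')$, and of the absolute relative errors of $\widehat V_\lambda,\widehat U_\lambda,\widehat V_{\lambda'},\widehat U_{\lambda'}$. We have $\log^4(2B_m)\le C4^{m/J}$ and $p^2\le Ce^B$. Hence $\mathbb E\varepsilon^2\le C(\eta_\lambda+\eta_{\lambda'})$, where
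$$\eta_\lambda=\frac1N\Big(4^{m/J}+\frac{\Omega_\lambda^2}{b_\lambda^2}+\frac{\omega_\lambda^2}{B_m^2}\Big)+e^{3B}\frac{\delta_\lambda^2}{V_\lambda}.\tag{14}$$

*Step 2: error of the product.* We claim that
$$\|\widehat Z_{\lambda\lambda'}-Z_{\lambda\lambda'}\|\le C\varepsilon\sqrt{V_\lambda V_{\lambda'}}.\tag{15}$$
Let $c_0\le1/2$ be a small numerical constant. If $\varepsilon>c_0$, then (15) holds because $\|Z_{\lambda\lambda'}\|\le\sqrt{V_\lambda V_{\lambda'}}$ and $\|\widehat Z_{\lambda\lambda'}\|\le2(1+\varepsilon)\sqrt{V_\lambda V_{\lambda'}}$.

If $\varepsilon\le c_0$, the chain used by the estimator is one of those of Step 1. Put $x_l=L_l\alpha/\nu_l$. These are single vectors, so
$$(x_0\otimes x_1)\cdots(x_p\otimes x_{p+1})=\Big(\prod_{l=1}^p\|x_l\|^2\Big)\,x_0\otimes x_{p+1}.$$
We have $\|x_l\|\le1+\gamma$ for all $l$, and $\|x_l\|\ge1-\gamma$ for $1\le l\le p$. Moreover,
$$\sum_{(l,l')}\Big\|\frac{\widehat G(L_l,L_{l'})}{\nu_l\nu_{l'}}-x_l\otimes x_{l'}\Big\|\le\varepsilon+3(2p+1)\gamma\le C\varepsilon.$$
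Replace the normalized factors one at a time. All partial products have norm at most $e^{C\varepsilon}$. So the numerator of (8), divided by $\nu_0\nu_{p+1}\prod_{l=1}^p\nu_l^2$, is within $C\varepsilon$ of $x_0\otimes x_{p+1}$. The denominator, divided by $\prod_{l=1}^p\nu_l^2$, is within $C\varepsilon$ of $1$.

Also, $\nu_0\nu_{p+1}\,x_0\otimes x_{p+1}$ is within $3\gamma\nu_0\nu_{p+1}$ of $Z_{\lambda\lambda'}$. For $c_0$ small enough, (8) is therefore within $C\varepsilon\nu_0\nu_{p+1}$ of $Z_{\lambda\lambda'}$. The ball on which we project contains $Z_{\lambda\lambda'}$, so the projection does not increase the error. This proves (15).

*Step 3: summation.* Let $r$ be the bracket in (9). By Lemmas 1 and 4(i), $\sum_\lambda\delta_\lambda^2\le Cn^{-2H}$ and $\sum_\lambda V_\lambda\le C(\|a\|^2+r)$. By (6), (14) and $1/J<H<1$,
$$\sum_{V_\lambda>0}V_\lambda\eta_\lambda\le\frac CN\sum_{m=0}^M4^{-mH}\Big(4^{m/J}+\frac{4^m}{B^2}\Big)+Ce^{3B}n^{-2H}\le Cr.$$
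Squaring (15), taking expectations and summing over pairs gives $\mathbb E\|\widehat Z-Z\|^2\le Cr(\|a\|^2+r)$.

By Lemma 4(ii), $\Sigma Z\Sigma^*=PA\otimes PA$ and $\|PA-\alpha\|^2\le Cr$. With (11), we obtain $\mathbb E\|\Sigma\widehat Z\Sigma^*-\alpha\otimes\alpha\|^2\le Cr(\|a\|^2+r)$. Lemma 3 concludes. $\square$

### 5.3. Kernels that are hard to distinguish

The *blocks* of a kernel $a$ are the functions $a_{(j)}(v)=a((j+v)/n)$ on $[0,1]$, for $0\le j<n$. The law of the data depends only on their inner products, since for $j\le l$
$$\mathbb EX(t_j)X(t_l)=\frac1n\sum_{i=0}^{j-1}\langle a_{(i)},a_{(i+l-j)}\rangle.\tag{16}$$
If $a$ is absolutely continuous and $a(0)=0$, then $\|a-a(\cdot-h)\|\le\min(2\|a\|,h\|a'\|)$. Hence
$$|a|_H\le2\|a\|^{1-H}\|a'\|^H.\tag{17}$$

We first build a kernel that acts on the grid as independent noise. Let $\psi\in C^1([0,1])$ be real with $\psi(0)=0$, and let $\omega\ge0$. Suppose that the blocks of $\psi$ and of $\psi\cos(\omega\,\cdot)$ lie in a space of dimension at most $q$. In the span of $\sin(\pi lv)$, $1\le l\le q+3$, choose real orthonormal functions $y_1,y_2,y_3$ orthogonal to that space. Define $y$ by its blocks
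$$y_{(j)}=y_1+\cos(\omega j/n)\,y_2+\sin(\omega j/n)\,y_3.$$
This function is continuous, vanishes at $0$, and satisfies
$$\|y\|=\sqrt2,\qquad\|y\|_\infty\le2\sqrt{q+3},\qquad\|y'\|\le\sqrt2\,\pi(q+3)n,\qquad|y|_H\le C(qn)^H.$$
By (16), its covariance on the grid is $(s\wedge t)(1+\cos\omega(s-t))$. For $\epsilon_1,\epsilon_2,\tau>0$, set
$$a_\pm(t)=\psi(t)(\epsilon_1\pm\epsilon_2\cos\omega t)+\tau y(t).\tag{18}$$
For $\phi\in\mathbb C^n$ and $u\in[0,1]$, write $f_\phi(u)=\sum_j\phi_j\psi(t_j-u)$ and $\Phi_\phi(u)=\sum_j\phi_j\mathbf 1_{t_j>u}$.

**Lemma 6.** *Let $b\ge1$ and $\epsilon=\max(\epsilon_1,\epsilon_2)$. The laws of the data under $a_+$ and $a_-$ are at total variation distance at most $1/2$ in each of the following cases.*

*(a) $\omega\ge144\,b^2\sqrt N$ and, for some $\theta\le\tau/\epsilon$,*
$$\|f_\phi'\|\le b\,(\|f_\phi\|+\theta\|\Phi_\phi\|)\qquad\text{for all }\phi\in\mathbb C^n.\tag{19}$$

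*(b) $\omega\ge288\,b\sqrt N$, $\psi(t)=e^{-b}(e^{bt}-1)$ and $be^{-b}\le\tau/\epsilon$.*

**Proof.** In case (b), $f_\phi'=-bf_\phi-be^{-b}\Phi_\phi$. So (19) holds in both cases.

For $\phi\in\mathbb R^n$, put $\tilde\phi_j=e^{i\omega t_j}\phi_j$, $F_1\phi=\epsilon_1f_\phi$ and $F_2\phi=\epsilon_2f_{\tilde\phi}$. By the orthogonality of the blocks, the variance of $\sum_j\phi_jX(t_j)$ under $a_\pm$ is $K_0(\phi)\pm2\Delta(\phi,\phi)$, where
$$K_0(\phi)=\|F_1\phi\|^2+\|\mathrm{Re}(e^{-i\omega\cdot}F_2\phi)\|^2+\tau^2\|\Phi_\phi\|^2+\tau^2\|\Phi_{\tilde\phi}\|^2,$$
$$\Delta(\phi,\phi^\circ)=\mathrm{Re}\int_0^1e^{-i\omega u}(F_1\phi)(u)\,(F_2\phi^\circ)(u)\,du.$$
The form $K_0$ is positive definite, and we use it as the Euclidean structure of $\mathbb R^n$. Operators below are real linear, and $F_l'$ denotes $\phi\mapsto(F_l\phi)'$. For absolutely continuous $G$ with $G(1)=0$,
$$\int_0^1e^{-i\omega u}G(u)\,du=\int_0^1\frac{e^{-i\omega u}-1}{i\omega}G'(u)\,du.\tag{20}$$

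Let $K_0(\phi)=1$. Then $\|F_1\phi\|\le1$, and (19) gives $\|F_l'\phi\|\le b(\|F_l\phi\|+1)$ for $l=1,2$. Apply (20) with frequency $2\omega$ to $G=(F_2\phi)^2$. Since $\omega\ge8b$,
$$1\ge\|\mathrm{Re}(e^{-i\omega\cdot}F_2\phi)\|^2\ge\tfrac12\|F_2\phi\|^2-\tfrac18\|F_2\phi\|(\|F_2\phi\|+1).$$
Thus $\|F_l\|_{\rm op}\le2$ and $\|F_l'\|_{\rm op}\le3b$.

Let $\kappa$ be the Hilbert–Schmidt norm of the symmetric matrix of the form $2\Delta(\phi,\phi)$. Applying (20) to $G=(F_1\phi)(F_2\phi^\circ)$ gives
$$\kappa\le\frac4\omega\big(\|F_1'\|_{\rm op}\|F_2\|+\|F_1\|\,\|F_2'\|_{\rm op}\big)\le\frac{24\,b}\omega\max_l\|F_l\|.$$
In case (a), the formula $(F_l\phi)(u)=-\int_u^1F_l'\phi$ gives $\|F_l\|\le\|F_l'\|_{\rm op}\le3b$. In case (b), $\|F_l'+bF_l\|_{\rm op}\le1$ and
$$(F_l\phi)(u)=e^{-bu}(F_l\phi)(0)+\int_0^ue^{-b(u-s)}(F_l'\phi+bF_l\phi)(s)\,ds.$$
The second term is an operator of Hilbert–Schmidt norm at most $1$. The first has real rank at most $2$ and operator norm at most $3$. Hence $\|F_l\|\le6$.

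In both cases $\kappa\le1/(2\sqrt N)$. For one path, the Kullback divergence of either law from the centered Gaussian law with covariance $K_0$ is $\frac12\sum(\mu-\log(1+\mu))$. Here the eigenvalues $\mu$ satisfy $\sum\mu^2=\kappa^2\le1/4$, so the divergence is at most $\kappa^2/2$. By Pinsker's inequality and the triangle inequality, the distance between the two laws of the data is at most $\kappa\sqrt N\le1/2$. $\square$

### 5.4. Proof of Theorem 1

Write $\rho=n/\sqrt N$ and $D=D_{N,n}$, so that $\log2\le D\le n$.

*Upper bound.* We have $D\le2^M\le2D\le2n$ and $D\le CB\sqrt N$. The first and third terms of (9) are therefore at most $CD^{-2H}$. Since $1/J<H$, the second satisfies
$$e^{3B}n^{-2H}=\max(e^3,\rho^{1/J})\Big(\frac{\log(1+\rho)}\rho\Big)^{2H}D^{-2H}\le CD^{-2H}.$$

*Lower bound.* We apply (F1) of Section 6 to three pairs of kernels.

(1) Let $a_\theta(t)=\int_0^te^{-\theta s}ds$ with $\theta\in\{0,N^{-1/2}\}$. Then $X(t)=\int_0^tO(s)\,ds$, where $dO=-\theta O\,dt+dW$ and $O(0)=0$. Since $\mathbb EO(t)^2\le t$, both kernels belong to $\mathcal A_H$. By Girsanov's theorem, the Kullback divergence for $N$ complete paths is at most $1/4$. For $\theta=N^{-1/2}$ we have $a_0(t)-a_\theta(t)\ge c\,\theta t^2$ and $a_0(t)+a_\theta(t)\ge t$. The minimax risk is thus at least $c/N$.

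(2) Construct $y$ from $\psi(t)=t$, $\omega=0$ and $q=2$. For small $c_1$, the kernels $t/4\pm c_1n^{-H}y(t)$ belong to $\mathcal A_H$ by (17). By (16), they give the same law. The minimax risk is thus at least $cn^{-2H}$. This settles the case $\rho\le1$, where $D\ge n\log2$.

(3) For $\rho\ge1$, use (18) with $\psi(t)=e^{-b}(e^{bt}-1)$, $q=6$ and
$$b=2+2\log\rho,\qquad\omega=288\,b\sqrt N,\qquad\epsilon_1=\epsilon_2=c_1\sqrt b\,\omega^{-H},\qquad\tau=c_1n^{-H}.$$
We have $\|\psi\|\le b^{-1/2}$, $\|\psi'\|\le b^{1/2}$ and $\omega\ge b$. By (17), $|a_\pm|_H\le Cc_1\le1$ for small $c_1$. Moreover,
$$b^{3/2}e^{-b}\le1/\rho\le(\omega/n)^H,$$
so Lemma 6(b) applies.

On $[1-1/b,1]$ we have $\psi\ge e^{-1}-e^{-2}$, and this interval contains a full period of $\cos\omega t$. Hence $\|a_+-a_-\|\ge c\,\omega^{-H}$. Since $y$ is orthogonal to $\psi$, also $\|a_++a_-\|\ge2\epsilon_1\|\psi\|\ge c\,\omega^{-H}$. As $\omega\le CD$, the minimax risk is at least $cD^{-2H}$. $\square$

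### 5.5. Proof of Theorem 2

Here constants may depend on $t_0$. The upper bounds follow from Theorem 1, because $\hat g=\min(\hat a^2,1)$ satisfies $\|\hat g-g\|\le2d(\hat a,a)$.

The kernels in pairs (1) and (2) of Section 5.4 are bounded by $1$. Pair (1) gives the term $1/N$ for both losses. Pair (2), constructed for the finer grid with $n\lceil4/t_0\rceil$ points, gives the term $n^{-2H}$. Indeed, whole blocks then cover a fixed fraction of $[t_0/2,t_0]$, so that $\int_0^{t_0}t^2y^2(t)\,dt\ge c$.

For the remaining term, take
$$k=\lceil2\log n\rceil+7,\qquad\psi(t)=\big((t/t_0)\,e^{1-t/t_0}\big)^k,\qquad q=3k+3.$$
Then $0\le\psi\le1$ and $|\psi'|\le ek/t_0$. Cauchy's estimate on circles of radius $t_0$ gives $|\psi^{(k)}|\le k!\,(e^2/t_0)^k$. We have $f_\phi(u)=\int_u^1\psi'(t-u)\Phi_\phi(t)\,dt$, and $\psi$ has a zero of order $k$ at $0$. Hence
$$\|f_\phi^{(k-1)}\|\le k!\,(e^2/t_0)^k\,\|\Phi_\phi\|.$$

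Divide $[0,1]$ into $\lceil e^3/t_0\rceil$ equal intervals. On each, write $f_\phi$ as its Taylor polynomial of degree $k-2$ at the left endpoint plus a remainder $r$. The integral form of the remainder gives
$$\|r\|\le Cke^{-k}\|\Phi_\phi\|,\qquad\|r'\|\le Ck^2e^{-k}\|\Phi_\phi\|,$$
where $r'$ is taken on each interval. By (F3), $\|f_\phi'\|\le Ck^2(\|f_\phi\|+\|r\|)+\|r'\|$. So (19) holds with $\theta=e^{-k}$ and $b=C_1k^3$, where we may take $C_1\ge1/t_0$.

Now use (18) with
$$\omega=144\,b^2\sqrt N,\qquad\epsilon_1=c_1/k,\qquad\epsilon_2=c_1\omega^{-H},\qquad\tau=c_1e^{-k}.$$
Lemma 6(a) applies. Since $e^k\ge kn$, (17) shows that $|a_\pm|_H\le1$ for small $c_1$, and also $\|a_\pm\|_\infty\le1$.

On $I=[t_0-t_0/k,t_0]$ we have $\psi\ge1/4$. As $k\ge7$, we also have $\tau|y|\le c_1/(8k)$. Thus $a_++a_-\ge c_1/(4k)$ on $I$, and $\int_I(a_+-a_-)^2\ge c\,\omega^{-2H}/k$. For both losses, the squared distance between the two hypotheses is at least
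$$c\,\omega^{-2H}k^{-3}\ge cN^{-H}k^{-15}.$$
Conclude by (F1). $\square$

### 5.6. Proof of Theorem 3

Here constants depend only on $\beta$ and $\Lambda$. Let $m=\lceil N^{1/(2\beta+2)}\rceil$.

*Upper bound.* Let $\hat v$ be the linear interpolation of the values $N^{-1}\sum_iX_i^2(t_j)$, with $\hat v(0)=0$. The estimator is the projection of $\hat v'$ on trigonometric polynomials of degree at most $m$. The function $\mathbb E\hat v'$ is the average of $g$ on each grid interval, so the squared bias is at most $C(m^{-2\beta}+n^{-2})$. Since $\mathrm{Var}\,\hat v(t)\le2/N$, integration by parts and Bessel's inequality bound the variance by $Cm^2/N$. For $n\ge\sqrt N$, the sum is at most $CN^{-\beta/(\beta+1)}$.

*Lower bound.* Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $|\psi|+|\psi'|\le1$. For $m\le k<2m$, let $\psi_k(t)=\psi(2mt-k)$ and $\tilde\psi_k(t)=\psi'(2mt-k)$. For a sign vector $\vartheta=(\vartheta_k)$ and $\epsilon=c_1m^{-\beta}$, set
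$$g_\vartheta=\frac12+\frac\epsilon8\sum_k\vartheta_k\psi_k\tilde\psi_k.$$
For small $c_1$, every measurable square root of $g_\vartheta$ belongs to $\mathcal G(\beta,\Lambda)$. We choose the signs of the root by means of the random function
$$Z(t)=\frac14\Big(\sqrt2\cos(\xi t+\Theta)+\sum_k\big(\sigma_k\psi_k(t)+\tilde\sigma_k\tilde\psi_k(t)\big)\Big).$$
Here $\xi$ is Cauchy with scale $m$, $\Theta$ is uniform on $[0,2\pi]$, and $(\sigma_k,\tilde\sigma_k)$ are pairs of centered signs with $\mathbb E\sigma_k\tilde\sigma_k=\epsilon\vartheta_k$. The variables $\xi$, $\Theta$ and the different pairs are independent. Then $Z^2\le g_\vartheta$, and $g_\vartheta-\mathbb EZ^2$ does not depend on $\vartheta$.

For each $v\in[0,1]$, draw $n$ signs, independently given $Z$, with means $(Z/\sqrt{g_\vartheta})((j+v)/n)$, $0\le j<n$. Apply (F4) to their unconditional joint law and to the functions $((g_\vartheta)_{(j)}(g_\vartheta)_{(l)})^{1/2}$. We obtain a deterministic kernel $a$ with $a^2=g_\vartheta$ and
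$$\langle a_{(j)},a_{(l)}\rangle=\mathbb E\langle Z_{(j)},Z_{(l)}\rangle\qquad(j\ne l).$$
By (16), its covariance at grid points $s,t$ is
$$\int_0^{s\wedge t}\mathbb EZ(s-u)Z(t-u)\,du+\mathbf 1_{s=t}\int_0^t(g_\vartheta-\mathbb EZ^2).$$
Since $\tilde\psi_k=\psi_k'/(2m)$, this equals
$$\frac1{16}(s\wedge t)e^{-m|s-t|}+\frac\epsilon{32m}\sum_k\vartheta_k\psi_k(s)\psi_k(t)+K_1(s,t),\tag{21}$$
where $K_1$ is nonnegative definite and does not depend on $\vartheta$.

Write $\succeq$ for the order of nonnegative definite kernels. The squared reproducing kernel norm associated with $e^{-m|s-t|}$ on $\mathbb R$ is $(2m)^{-1}\int(m^2f^2+f'^2)$. For $f=\sum x_k\psi_k$, it is at most $\sum x_k^2$. Hence $e^{-m|s-t|}\succeq\sum_k\psi_k(s)\psi_k(t)$. Conditioning Brownian motion on its value at $1/2$ gives $s\wedge t\succeq2(s\wedge\frac12)(t\wedge\frac12)$. The $\psi_k$ are supported in $[1/2,1]$, so Schur's product theorem yields
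$$(s\wedge t)e^{-m|s-t|}\succeq\frac12\sum_k\psi_k(s)\psi_k(t).$$

By (21), a sampled path is therefore distributed as the grid values of
$$\sum_k\Big(\frac{1+\epsilon\vartheta_k/m}{32}\Big)^{1/2}\gamma_k\psi_k$$
plus an independent Gaussian vector whose law does not depend on $\vartheta$. Here the $\gamma_k$ are independent standard normal variables. Two vectors $\vartheta$ that differ in one coordinate thus give laws of the data with Kullback divergence at most $CN\epsilon^2/m^2\le Cc_1^2$. Each differing coordinate contributes the same amount $c\epsilon^2/m$ to $\|g_\vartheta-g_{\vartheta'}\|^2$. For small $c_1$, (F2) bounds the minimax risk below by $c\epsilon^2\ge cN^{-\beta/(\beta+1)}$. $\square$

## 6. Appendix

The first two results are in Chapter 2 of Tsybakov (2009).

**(F1) Two hypotheses.** If two parameters are at pseudo-distance $\delta$ and their laws are at total variation distance at most $1/2$, the minimax squared risk is at least $\delta^2/16$. By Pinsker's inequality, total variation is at most $\sqrt{\mathrm{KL}/2}$.

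**(F2) Assouad's lemma.** Suppose that, on $\{-1,1\}^m$, $\|g_\vartheta-g_{\vartheta'}\|^2$ is $\delta^2$ times the Hamming distance. If neighbouring laws are at total variation distance at most $1/2$, the minimax squared risk is at least $m\delta^2/16$.

**(F3) Markov's inequality in $\mathbb L^2$** (Hille, Szegő and Tamarkin (1937)). A polynomial $p$ of degree at most $k$ on an interval of length $\ell$ satisfies $\|p'\|\le Ck^2\ell^{-1}\|p\|$, with a numerical constant $C$.

**(F4) Purification** (Dvoretzky, Wald and Wolfowitz (1951)). Let $(\pi_v)_{v\in[0,1]}$ be a measurable family of probabilities on a finite set $\mathcal S$, and let $h_1,\dots,h_r$ be integrable on $[0,1]$. There is a measurable partition $(I_s)_{s\in\mathcal S}$ of $[0,1]$ such that $\int_{I_s}h_l(v)\,dv=\int_0^1\pi_v(s)h_l(v)\,dv$ for all $s$ and $l$.
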